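# Wall-Clock Limits for Supervised PageRank with a Random-Surfer Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Suvorikova et al. (2026) learn the $m$ weights of supervised PageRank from random-surfer samples. Assuming a convex loss, they reach accuracy $\varepsilon$ at wall-clock cost of order $m^2\varepsilon^{-2}h^{-2}$, where $h$ is the smoothing radius. This loss is convex on the feasible ball only if it is constant there. We drop the assumption and bound the minimax number of samples from both sides, for methods that see only where the surfers stop. We fix the restart probability, the ball radius and the number of comparisons per node, and assume that at least half of the weights belong to edge features.

If queries may lie at distance $\sqrt m$ from the ball, the minimax cost is $\varepsilon^{-2}\min\{m,\varepsilon^{-2}\}\log(2+m\varepsilon^2)$, up to a factor $\varepsilon^{-o(1)}$. If they must stay within distance $h$, and $D=m/(1+h)^2\ge1/\varepsilon$, the cost is $D^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, up to a factor $\log m$. Thus distant queries make the cost logarithmic in the dimension, while no method that smooths over a small Euclidean sphere has polynomial cost. The upper bounds count samples, not arithmetic.

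## 1 Introduction

When an objective is computed by simulation, a natural measure of an optimizer's cost is the total simulation effort. Suvorikova et al. [18] develop this measure for zeroth-order (ZO) methods. A value of accuracy $\delta$ costs $\delta^{-\gamma}$, and the iteration count, batch size and accuracy are tuned together.

Their end-to-end application is supervised PageRank [1, 2], in which the $m$ weights of a random walk are fitted to labelled rankings. The loss is estimated from random surfers, so $\gamma=2$. Under the convexity assumption of [2], they obtain a cost of order $m^2\varepsilon^{-2}h^{-2}$ [18, Sec. 6]. Their analysis requires $h\lesssim\varepsilon$, which gives $m^2\varepsilon^{-4}$ for fixed smoothness constants. *We ask how far any use of the same samples can improve on this.*

To our knowledge, no lower bound was known for this problem. Existing lower bounds concern generic convex classes, with noisy values [11, 17, 20] or priced gradients [15], and their hard functions need not be PageRank losses. Logarithmic dependence on the dimension is known for convex objectives under sparsity assumptions [19]. It is also known for learning bounded degree-$K$ polynomials on the Boolean cube in mean square [7]. The latter costs $\varepsilon^{-O(K)}$, which is not polynomial at the degree $K\asymp\log(1/\varepsilon)$ needed here. The closest precedent for our bound on nearby queries is the hardness of polynomial bandits on a ball [8].

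**The contributions are the following.** They hold in the model of Sec. 2, with $\ell=\log(1/\varepsilon)$.

- **The convexity assumption covers only constant losses** (Prop. 1). We therefore study global minimization without it.
- **The minimax cost with distant queries.** Up to a factor $\exp(O((\ell\log\ell)^{2/3}))$, it equals
$$\Psi:=\varepsilon^{-2}\min\{m,\varepsilon^{-2}\}\log(2+m\varepsilon^2).$$
For some $m$, an extra factor $\exp(\Omega(\ell^{2/3}))$ is necessary (Thm. 1).
- **The minimax cost with nearby queries.** For $h\le1$ and $m\ge1/\varepsilon$ it is $m^{(2+o(1))\ell/\log\ell}$. Thm. 2 gives the dependence on $h$, with the same sharp constant 2.
- **One non-adaptive estimator for both regimes** (Alg. 1). Each sample contributes to an estimate of the ranking margins at every feasible point.

**Paper organization.** Sec. 2 defines the model, and Sec. 3 relates PageRank to polynomials in both directions. Secs. 4 and 5 state the main results. Sec. 6 describes the method, and Sec. 7 discusses limitations. The proofs are in the appendix.

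**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and logarithms are natural. The vector $x_S$ agrees with $x$ on $S\subseteq[m]$ and is zero elsewhere. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,R,r$ below. We assume that $\varepsilon$ is smaller than such a constant. Unless stated otherwise, $o(1)$ refers to $\varepsilon\to0$, uniformly in $m$ and $h$.

## 2 Wall-clock complexity

An instance consists of a finite set $Q$ of ranking tasks. Task $q$ has a finite directed graph and a seed set. Loops are allowed, and every node has an outgoing edge. Seeds carry nonzero features $V_i\in\mathbb R_+^{m_1}$, and edges carry nonzero features $E_{ij}\in\mathbb R_+^{m_2}$. We assume $1\le m_1\le m_2$ and $m_2\ge2$, and put $m=m_1+m_2$.

Given $\phi=(\phi_1,\phi_2)\in\mathbb R^m_{++}$, a surfer starts at seed $i$ with probability proportional to $\langle\phi_1,V_i\rangle$. At each node it stops with probability $\alpha\in(0,1)$. Otherwise it follows an edge $i\to j$ with probability proportional to $\langle\phi_2,E_{ij}\rangle$. The law of its endpoint is the PageRank vector $\pi_q(\phi)$. The problem is
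$$\min_{\phi\in\Phi}f(\phi),\qquad f(\phi)=\frac1{|Q|}\sum_{q\in Q}\|(A_q\pi_q(\phi))_+\|^2,\qquad \Phi=\{\phi:\|\phi-\mathbf 1\|\le R\}.$$
Here $0<R<1$, as in the experiments of [2, 18]. Each row of $A_q$ has the form $e_i-e_j$ and records one labelled comparison. Every node occurs in at most $r$ rows, where $r\ge1$. The sizes of the graphs and of $Q$ are unrestricted.

**Definition 1 (Sample).** A sample at $\phi$ consists of one fresh endpoint $v_q\sim\pi_q(\phi)$ for each task.

**Definition 2 (Minimax cost).** A *method of radius* $h\in[0,\infty]$ knows the node sets, the matrices $A_q$ and the numerical parameters. It accesses the rest of the instance only through samples at points $\phi\in\mathbb R^m_{++}$ with $\|\phi-\mathbf 1\|\le R+h$. It may be randomized and adaptive.

Let $T^*(m,\varepsilon,h)$ be the least sample budget with which such a method, on every instance, returns $\hat\phi\in\Phi$ satisfying $f(\hat\phi)\le\min_\Phi f+\varepsilon$ with probability at least $2/3$. Our bounds hold for every split $m=m_1+m_2$ allowed above.

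**Remark 1 (Tunable fidelity).** The sampling oracle of [18] computes a value of fidelity $\delta$ from $\asymp\delta^{-2}$ samples. The wall-clock time $\sum_k\delta_k^{-2}$ is therefore the number of samples, up to calibration. Their PageRank algorithm has radius equal to its smoothing parameter $h$, whatever the batch size and fidelity schedule. By Markov's inequality, our lower bounds also apply to an expected gap of $\varepsilon/3$.

The loss is invariant under rescaling of $\phi$, as noted in [2]. This has the following consequence.

**Proposition 1 (Convex losses are constant).** *If $f$ is convex on a ball of positive radius in $\mathbb R^m_{++}$, then it is constant on that ball.*

## 3 From random surfers to polynomials and back

**PageRank is nearly a polynomial.** Write $x=\phi-\mathbf 1$. Encode a sample as $Y=(A_qe_{v_q})_{q\in Q}$, and give such tuples the norm $\|y\|^2=|Q|^{-1}\sum_q\|y_q\|^2$. Then
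$$\|Y\|\le\sqrt r,\qquad F(x):=\mathbb EY=(A_q\pi_q(\mathbf 1+x))_q,\qquad f(\mathbf 1+x)=\|F(x)_+\|^2.$$
We split a map $G$ by interaction order, using the anchored decomposition [9]:
$$G^{[j]}(x)=\sum_{|S|=j}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G(x_{S'}),\qquad G^{\le J}=\sum_{j\le J}G^{[j]}.$$
By inclusion–exclusion, $G^{\le m}=G$. Put
$$\bar R=\tfrac{1+R}2,\qquad a=\tfrac{\alpha(1-R)}4,\qquad \mathcal U=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<a(1-R)/2\}.$$

**Proposition 2.** *For every instance there are polynomial maps $F_K$ of total degree at most $K$, for $K\ge0$, with $F_0=0$ and the following properties.*

*(i) For $x,x'\in[-\bar R,\bar R]^m$,*
$$\|F(x)-F_K(x)\|\le\sqrt r\,e^{-aK},\qquad \|F(x)-F(x')\|\le(\sqrt r/a)\|x-x'\|_\infty.$$

*(ii) If $\|x\|\le R$, then $\zeta\mapsto F(\zeta x)$ extends holomorphically to $\mathcal U$. For $\zeta\in\mathcal U$, $j,K\ge0$ and $\tau\ge1$,*
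$$\|(F-F_K)^{[j]}(\zeta x)\|\le Ce^{-aK/2}\,\tau^{-j}(3\tau)^{C\tau^2}.$$

Taking $\tau=2$ and summing over $j\le J$ gives, for every $J$,
$$\|(F-F_K)^{\le J}(\zeta x)\|\le Ce^{-aK/2}.\tag{1}$$
Taking $K=0$, $\zeta=1$, $\tau=\sqrt J/\log J$ and summing over $j>J$ gives
$$\|F(x)-F^{\le J}(x)\|\le J^{-(1/2-o(1))J}\qquad(J\to\infty).\tag{2}$$
So, on the feasible ball, only interactions of order up to $(2+o(1))\ell/\log\ell$ matter at accuracy $\varepsilon$.

**Polynomials can be planted in PageRank.** Let $d=\lfloor m_2/2\rfloor\ge m/6$. Pair the edge weights to form $d$ coins with biases
$$u_i(\phi)=\frac{\phi_{2,2i-1}-\phi_{2,2i}}{\phi_{2,2i-1}+\phi_{2,2i}}.$$
For a polynomial $p(u)=\sum_\beta p_\beta u^\beta$, put $\|p\|_\alpha=\sum_\beta|p_\beta|(1-\alpha)^{-|\beta|}$.

When $\|p\|_\alpha\le1/2$, define the *$p$-oracle*. At $\phi$ it returns $-$, $+$ or $0$ with probabilities $(3-p)/8$, $(1+p)/8$ and $1/2$, where $p$ is evaluated at $u(\phi)$. Call $\phi\in\Phi$ *good for $p$* if $p(u(\phi))\ge\max_\Phi p\circ u-16\varepsilon$.

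**Proposition 3.** *Let $\mathcal P$ be a finite family of polynomials with $\|p\|_\alpha\le1/2$, and let $N=T^*(m,\varepsilon,h)$ be finite. Some method of radius $h$, making $N$ calls to the $p$-oracle, finds a good point with probability at least $0.65$ for every $p\in\mathcal P$.*

Appx. A proves Props. 1–3.

## 4 Distant queries

**Theorem 1.**

*(i) For every $h\in[0,\infty]$, we have $T^*(m,\varepsilon,h)\ge c\,\Psi$.*

*(ii) If $h\ge\sqrt m$, then*
$$T^*(m,\varepsilon,h)\le\Psi\exp\big(C(\ell\log\ell)^{2/3}\big).$$
*The method is non-adaptive, and its queries lie in $(0,2)^m$.*

*(iii) If $m\ge\ell^{2/3}$, then $T^*(m,\varepsilon,h)\ge\varepsilon^{-2}\exp(c\,\ell^{2/3})$ for every $h\in[0,\infty]$.*

The proof is in Appx. C.

**Take-away message.** Up to $\varepsilon^{-o(1)}$, the cost $m^2\varepsilon^{-4}$ improves to $m\varepsilon^{-2}$ when $m\le\varepsilon^{-2}$, and to $\varepsilon^{-4}\log(2+m\varepsilon^2)$ otherwise. No convexity or sparsity is assumed. In high dimension the exponent 4 cannot be lowered. Part (iii), at $m=\lceil\ell^{2/3}\rceil$, shows that the power $2/3$ in (ii) cannot be lowered uniformly in $m$.

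## 5 Nearby queries

**Theorem 2.** *Let $D=m/(1+h)^2$ and suppose that $\log D\ge(\log\ell)^3$. Then*
$$D^{(2-o(1))\ell/\log\ell}\ \le\ T^*(m,\varepsilon,h)\ \le\ D^{(2+o(1))\ell/\log\ell}\,\log m.$$
*The upper bound is attained non-adaptively. In particular, if $h\le1$ and $m\ge1/\varepsilon$, then*
$$T^*(m,\varepsilon,h)=m^{(2+o(1))\ell/\log\ell}.$$

The proof is in Appx. D.

**Take-away message.** Fix $\kappa\in(0,1/2]$. Taking $m=\lceil1/\varepsilon\rceil$ shows that no method of radius $h\le m^{1/2-\kappa}$ has cost polynomial in $m$ and $1/\varepsilon$ on all instances. This includes every choice of momentum, kernel, batch size and fidelity schedule in the recipe of [18] with such a radius. A polynomial guarantee requires much larger perturbations, whose bias must then be removed.

## 6 End-to-end recipe: a one-batch method

The method samples at random points whose law does not depend on the candidate $x$, and reweights the results for each candidate. This is the likelihood-ratio method [16], applied to the query point because the walk is unobserved. The smoothing bias is removed by extrapolating to zero bandwidth, as in simulation-extrapolation [4]. The main difficulty is to keep the variance independent of $m$ and subexponential in the degree $K$.

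Fix a large integer $K$. Put $\nu=\lceil\log K\rceil$, $s_-=(\nu^2/K)^{1/3}$ and $s_+=(1-R)/2$. For $|y|\le R$ and $0<s\le s_+$, define a probability density on $[-\bar R,\bar R]$ by
$$\mu_{y,s}(z)=(1-s^2)\frac{\nu+1}{2s}\Big(1-\frac{|z-y|}s\Big)_+^{\nu}+\frac{s^2}{2\bar R}.$$
Let $s_0^2,\dots,s_K^2$ be the Chebyshev extreme points of $[s_-^2,s_+^2]$. Let $w_0,\dots,w_K$ be the Lagrange weights for which $g(0)=\sum_kw_kg(s_k^2)$ whenever $\deg g\le K$.

**Algorithm 1 (One-sample estimate of $F$).** The inputs are a degree $K$, an order $J$, a density $\theta\in(0,1]$ and a scale $\zeta\in[0,1]$.

1. Draw $k$ with probability $|w_k|/\|w\|_1$, and set $s=s_k$.
2. Put each coordinate in a set $I$ independently with probability $\theta$. Draw $z_i\sim\mu_{0,s}$ independently for $i\in I$, and set $z_i=0$ otherwise.
3. If $|I|\le2(m\theta+K)$, take one sample $Y$ at $\mathbf 1+\zeta z$. Otherwise set $Y=0$.
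4. Return the map $x\mapsto\widehat F(x)=W(x)Y$, where
$$W(x)=\|w\|_1\operatorname{sign}(w_k)\sum_{|S|\le J}\prod_{i\in S}\eta_i,\qquad \eta_i=\frac{\mathbb 1\{i\in I\}}\theta\Big(\frac{\mu_{x_i,s}(z_i)}{\mu_{0,s}(z_i)}-1\Big).$$

**Proposition 4 (Bias and second moment).** *Let $K$ exceed a sufficiently large constant, and put $\mathcal V=\theta^{-J}\exp(C(K\log K)^{2/3})$. For every $\|x\|\le R$,*
$$\mathbb E\|\widehat F(x)\|^2\le\mathcal V,\qquad \|\mathbb E\widehat F(x)-F^{\le J}(\zeta x)\|\le\sqrt{\mathcal V}\,e^{-aK/2}.$$
*Any point that is queried lies in $(0,2)^m$, within distance $\zeta\sqrt{2(m\theta+K)}$ of $\mathbf 1$.*

We repeat the estimator independently, aggregate by the median of means [14], and minimize the estimated loss on a grid. Put $c_0=1/(27\sqrt r)$.

**Proposition 5 (Selection).** *Suppose one sample yields a random map $\widehat F$ such that, for all $\|x\|\le R$,*
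$$\|\mathbb E\widehat F(x)-F(x)\|\le c_0\varepsilon,\qquad \mathbb E\|\widehat F(x)\|^2\le\mathcal V,$$
*where $\mathcal V\ge1$. Then $O(\mathcal V\ell\Psi)$ independent copies suffice to find an $\varepsilon$-minimizer with probability at least $1-\varepsilon$.*

Appx. B proves both propositions.

## 7 Discussion and limitations

**Discussion.** A surfer makes few random choices, however many features there are. This keeps $F$ close to a bounded low-degree polynomial on a whole cube, which is much larger than the feasible ball. A distant query perturbs all coordinates at once. A nearby query has only $(R+h)^2$ of squared displacement to share among $m$ coordinates, and pays a factor of order $D$ for each coordinate of a hidden interaction.

**Limitations.**

1. As in [18], we charge only for the oracle. The selection step enumerates a grid and does not run in polynomial time.
2. The upper bounds use the endpoints from which the plug-in loss is computed, and not only that scalar loss. The lower bounds do not apply to methods that read the graph or observe whole walks.
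3. We do not track the dependence on $\alpha,R,r$. The results are asymptotic and do not predict performance on small instances.
4. We do not determine the cost for radii between the ranges of Thms. 1(ii) and 2.
5. Convexity on a slice that fixes the scales of $\phi_1$ and $\phi_2$ is not excluded by Prop. 1. Our lower bounds make no claim about that subclass.

## A Proofs from Secs. 2 and 3

### A.1 Proof of Proposition 1

The loss is $C^1$ and satisfies $f(t\phi)=f(\phi)$. Hence $\langle\nabla f(\phi),\phi\rangle=0$ and $\nabla f(t\phi)=\nabla f(\phi)/t$.

Let $\phi$ and $t\phi$ be interior points of the ball, with $t\ne1$. The function
$$\psi\mapsto f(\psi)-f(\phi)-\langle\nabla f(\phi),\psi-\phi\rangle$$
is nonnegative by convexity, and it vanishes at $t\phi$. Its gradient therefore vanishes there, so $\nabla f(t\phi)=\nabla f(\phi)$. It follows that $\nabla f(\phi)=0$ at every interior point. ∎

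### A.2 Proof of Proposition 2

We use the Bernoulli race of [6], and the observation of [13] that exponential tails give analyticity. Since $\|A_qy\|\le\sqrt r\|y\|_1$, it suffices to bound $\pi=\pi_q$ in the $\ell_1$ norm for one task.

**Step 1: simulating the surfer by coin tosses.** Let $x\in[-\bar R,\bar R]^m$. To choose an outgoing edge, propose a pair (edge, feature) with probability proportional to that feature's value on that edge. If the feature has index $i\in[m]$, accept with probability $(1+x_i)/2$. Repeat until acceptance. The accepted edge has the required law. Choose the seed in the same way.

Given the past, each toss is accepted and followed by a stop with probability at least $\alpha(1-\bar R)/2=a$. The total number $n\ge1$ of tosses therefore satisfies
$$\mathbb P_x(n>K)\le e^{-aK},\qquad \mathbb E_xn\le1/a.\tag{3}$$

A *run* $\xi$ records all proposals, tosses and stopping decisions. Suppose it accepts feature $i$ exactly $n_i^+$ times and rejects it $n_i^-$ times, and put $n_i=n_i^++n_i^-$. Then
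$$\mathbb P_x(\xi)=\mathbb P_0(\xi)\prod_i\Lambda_i(x_i),\qquad \Lambda_i(y)=(1+y)^{n_i^+}(1-y)^{n_i^-}.$$
We have $\pi=\sum_\xi\mathbb P_x(\xi)e_{v(\xi)}$, where $v(\xi)$ is the endpoint. Define $F_K$ by keeping only the runs with $n\le K$. The first bound in (i) follows from (3).

For the second bound, couple the simulations at $x$ and $x'$ until a toss differs. Each toss differs with probability at most $\|x-x'\|_\infty/2$. By (3), the endpoints differ with probability at most $\|x-x'\|_\infty/(2a)$. This proves (i).

**Step 2: complex arguments.** Let $\|x\|\le R$ and $\zeta\in\mathcal U$, and let $\zeta_0$ be the nearest point of $[0,1]$. Then $|\zeta|<2$ and
$$|1\pm\zeta x_i|\le(1+a/2)(1\pm\zeta_0x_i).\tag{4}$$
By (3), at every $y\in[-\bar R,\bar R]^m$,
$$\mathbb E_y\big[(1+a/2)^n\mathbb 1\{n>K\}\big]\le Ce^{-aK/2}.\tag{5}$$
So the polynomials $F_K(\zeta x)$ converge uniformly on $\mathcal U$. Their limit is the holomorphic extension.

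**Step 3: interaction orders.** Since $\Lambda_i(0)=1$, the order-$j$ part of $\prod_i\Lambda_i$ at $\zeta x$ is the coefficient of $t^j$ in
$$\Pi_\xi(t)=\prod_i\big(1+t(\Lambda_i(\zeta x_i)-1)\big).$$
Let $|t|=\tau$ and $B=\{i:|x_i|>a/(4\tau)\}$, so that $|B|\le16\tau^2/a^2$. For $i\notin B$, the $i$-th factor has modulus at most
$$1+\tau\big((1+2|x_i|)^{n_i}-1\big)\le(1+2\tau|x_i|)^{n_i}\le(1+a/2)^{n_i}.$$
For $i\in B$, write the factor as $(1-t)+t\Lambda_i(\zeta x_i)$ and expand the product. By (4),
$$\mathbb P_0(\xi)|\Pi_\xi(t)|\le\sum_{S\subseteq B}\tau^{|S|}(1+\tau)^{|B|-|S|}\,\mathbb P_{\zeta_0x_S}(\xi)\,(1+a/2)^n.$$
By (5), the sum over runs with $n>K$ is at most $Ce^{-aK/2}(3\tau)^{|B|}$. Cauchy's coefficient estimate on $|t|=\tau$ proves (ii). ∎

### A.3 Proof of Proposition 3

The graph is a finite automaton driven by coins, as in [12]. We hide its interior by random relabelling, a device also used in [3].

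**Step 1: the graph.** There is one task. Two nodes $v_+,v_-$ have only loops as outgoing edges. They form the only labelled pair, so that $f=(\pi(v_-)-\pi(v_+))_+^2$.

For each monomial $u^\beta=u_{i_1}\cdots u_{i_n}$ of $p$, build a ladder with nodes $(j,\pm)$, $0\le j\le n$. Identify $(n,\pm)$ with $v_\pm$. From a node in layer $j-1$, an edge with feature vector $e_{2i_j-1}$ leads to the same sign in layer $j$. An edge with feature vector $e_{2i_j}$ leads to the opposite sign.

Give the node $(0,\operatorname{sign}p_\beta)$ seed mass $\frac14|p_\beta|(1-\alpha)^{-n}$. A surfer traverses the ladder with probability $(1-\alpha)^n$, and its final sign then has mean $\operatorname{sign}(p_\beta)u^\beta$. The ladder thus contributes $(|p_\beta|\pm p_\beta u^\beta)/8$ to $\pi(v_\pm)$.

Put $\Sigma=\sum_\beta|p_\beta|$. Add seed masses $(1-\Sigma)/8$ at $v_+$ and $(3-\Sigma)/8$ at $v_-$. The total mass so far is at most $5/8$. Give the rest to an unlabelled node with a loop. Node features proportional to $\mathbf 1$ realize these masses for every $\phi_1$. We obtain
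$$\pi(v_-)=\frac{3-p}8,\qquad \pi(v_+)=\frac{1+p}8,\qquad f=\frac{(1-p)^2}{16}.$$
Since $|p|\le1/2$, we have $f-\min_\Phi f\ge(\max_\Phi p-p)/16$ on $\Phi$. Every $\varepsilon$-minimizer is therefore good.

**Step 2: hiding the unlabelled nodes.** Pad the graphs for $p\in\mathcal P$ to a common size with unreachable looped nodes. Replace the unlabelled part by $100N^2$ copies that share its seed mass equally. Assign the names of the unlabelled nodes by a uniformly random permutation.

Run the PageRank method using the $p$-oracle. Report $v_\pm$ for the answer $\pm$, and a uniformly random unused name for the answer $0$.

In the real experiment, draw an independent uniform copy index for each sample in advance, and assign each name when its node is first observed. The two transcripts can then be coupled to agree unless a copy index repeats. This has probability at most $1/100$. The success probability is at least $2/3-1/100>0.65$. ∎

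Step 2 is unnecessary for methods that see only the plug-in loss, since it depends only on the counts at $v_\pm$. For those methods, the hard graphs of Thm. 2 have only $O(\ell/\log\ell)$ nodes.

## B Proofs from Sec. 6

### B.1 Proof of Proposition 4

The claim about the queries follows from $|z_i|\le\bar R<1$. Take $K$ large enough that $1/K\le s_-\le s_+/2$. Let $\mathsf T_K$ denote the Chebyshev polynomial of degree $K$.

**Step 1: extrapolation weights.** At a point outside the interpolation interval, the Lagrange weights alternate in sign. So do the values $\pm1$ of $\mathsf T_K$ at its extreme points. Hence
$$\|w\|_1=\mathsf T_K\Big(\frac{s_+^2+s_-^2}{s_+^2-s_-^2}\Big)\le\Big(\frac{s_++s_-}{s_+-s_-}\Big)^K\le e^{4Ks_-/s_+}.\tag{6}$$

**Step 2: likelihood ratios.** Fix $s\in[s_-,s_+]$. Put $v=(1-|z-y|/s)_+$ and $\varrho=s^3/(\nu+1)$. Wherever the derivative exists,
$$|\partial_y\log\mu_{y,s}(z)|\le\frac\nu s\cdot\frac{v^{\nu-1}}{v^\nu+\varrho}\le\frac\nu s\,\varrho^{-1/\nu}\le\frac{2e^3\nu}{s}.$$
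The last step uses $s\ge1/K$ and $\nu\ge\log K$.

Thus $X=\mu_{y,s}/\mu_{0,s}$ lies in $[e^{-t},e^t]$, where $t=2e^3\nu|y|/s$. It has mean one under $\mu_{0,s}$. Taking expectations in $(e^t-X)(X-e^{-t})\ge0$ gives
$$1+\operatorname{Var}X\le e^t+e^{-t}-1\le e^{t^2}.\tag{7}$$

**Step 3: the second moment.** Given $k$, the variables $\eta_i$ are independent and centred. Their variances are $\chi_i/\theta$, where $\chi_i$ is the variance in (7) at $y=x_i$. Products over distinct sets $S$ are orthogonal, so
$$\mathbb E[W^2\mid k]=\|w\|_1^2\sum_{|S|\le J}\prod_{i\in S}\frac{\chi_i}\theta\le\|w\|_1^2\,\theta^{-J}\prod_i(1+\chi_i).$$
By (6), (7) and $\|x\|\le1$, this is at most $\theta^{-J}\exp(CKs_-+C\nu^2/s_-^2)$. Both $Ks_-$ and $\nu^2/s_-^2$ equal $(K\nu)^{2/3}$. Since $\|Y\|^2\le r$, the first claim follows.

**Step 4: exactness on polynomials.** For $j\ge1$, the $j$-th moment of $\mu_{y,s}$ is
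$$(1-s^2)\,\mathbb E(y+sZ)^j+s^2\,\mathbb E(Z')^j.$$
Here $Z$ is symmetric, $Z'$ is uniform on $[-\bar R,\bar R]$, and neither law depends on $s$. This moment is a polynomial in $s^2$ of degree at most $\lfloor j/2\rfloor+1\le j$. Its value at $s=0$ is $y^j$. The zeroth moment is 1.

Let $G$ be a polynomial map of total degree at most $K$. Then $\mathbb E[W(x)G(z)]=\sum_kw_kg(s_k^2)$, where
$$g(s^2)=\sum_{|S|\le J}\int G\ d\Big[\bigotimes_{i\in S}(\mu_{x_i,s}-\mu_{0,s})\otimes\bigotimes_{i\notin S}\big((1-\theta)\delta_0+\theta\mu_{0,s}\big)\Big]$$
and $\delta_y$ is the point mass at $y$. Applying the moment formula to each monomial shows that $g$ is a polynomial of degree at most $K$. Its value at zero is obtained by replacing each $\mu_{y,s}$ by $\delta_y$. Therefore
$$\mathbb E[W(x)G(z)]=g(0)=G^{\le J}(x).\tag{8}$$

**Step 5: the bias.** Apply (8) to $G(z)=F_K(\zeta z)$. Since $\mathbb Ee^{|I|}\le e^{2m\theta}$, the algorithm skips its query with probability at most $e^{-2K}$. Cauchy–Schwarz and Prop. 2(i) give
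$$\|\mathbb E\widehat F(x)-F_K^{\le J}(\zeta x)\|\le\sqrt{r\,\mathbb EW^2}\,(e^{-aK}+e^{-K}).$$
Adding (1) and enlarging the constant in $\mathcal V$ proves the second claim. ∎

### B.2 Proof of Proposition 5

**Step 1: the grid.** Put $\rho=ac_0\varepsilon/\sqrt r$ and $\mathcal N=\rho\mathbb Z^m\cap\{\|x\|\le R\}$. Rounding coordinates towards zero maps the ball into $\mathcal N$. By Prop. 2(i), it changes $F$ by at most $c_0\varepsilon$.

If $\rho k\in\mathcal N$, then $\|k\|_1\le\|k\|^2\le n:=\lceil\rho^{-2}\rceil$. Splitting $k$ into its positive and negative parts gives
$$\log|\mathcal N|\le\log\binom{2m+n}{n}\le\min\{2m,n\}\log\frac{e(2m+n)}{\min\{2m,n\}}\le C\ell\varepsilon^2\Psi.$$

**Step 2: aggregation.** Form $\lceil4(\log|\mathcal N|+\ell)\rceil$ groups, each of $\lceil10\mathcal V/(c_0\varepsilon)^2\rceil$ copies. This uses $O(\mathcal V\ell\Psi)$ samples.

At a fixed $x$, a group mean is within $c_0\varepsilon$ of $\mathbb E\widehat F(x)$ with probability at least $0.9$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ this holds for a strict majority of the groups at every $x\in\mathcal N$.

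For each $x$, let $\widetilde F(x)$ be a group mean that is within $2c_0\varepsilon$ of a strict majority of the group means. On the event above it exists. Two strict majorities intersect, so $\|\widetilde F(x)-F(x)\|\le4c_0\varepsilon$.

**Step 3: the output.** Return $\mathbf 1+x$, where $x$ minimizes $\|\widetilde F(x)_+\|^2$ on $\mathcal N$. We have $|\|y_+\|^2-\|y'_+\|^2|\le(\|y\|+\|y'\|)\|y-y'\|$. The gap is therefore at most $3\sqrt r\,(4+4+1)c_0\varepsilon=\varepsilon$. ∎

## C Proof of Theorem 1

The information arguments follow standard bandit lower bounds, including the block construction for sparse linear bandits [10]. Throughout, $N=T^*(m,\varepsilon,h)$, and a transcript includes the method's random seed.

**Lemma 1.**

*(a) On $\mathbb R^m_{++}$ we have $|u_i|\le1$ and $\|u(\phi)\|\le\|\phi-\mathbf 1\|$. Every $u$ with $\|u\|\le R/\sqrt2$ is attained in $\Phi$.*

*(b) At any query, the Kullback–Leibler divergence between the $p$-oracle and the $p'$-oracle is at most $(p-p')^2/3$.*

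*(c) Let $\mathcal P$ be as in Prop. 3. Suppose the average of $p^2$ over $\mathcal P$ is at most $v$ at every admissible query. Suppose also that each point of $\Phi$ is good for at most a quarter of $\mathcal P$. Then $N\ge1/(2v)$.*

*Proof.* (a) Positivity gives $|u_i|\le1$. If the two weights of a coin are $1+y$ and $1+y'$, then $2u_i=(1-u_i)y-(1+u_i)y'$. By Cauchy–Schwarz, $u_i^2\le y^2+y'^2$. Conversely, the weights $1\pm u_i$ realize the bias $u_i$.

(b) The divergence is at most the $\chi^2$ divergence, which is
$$\frac{(p-p')^2}{64}\Big(\frac8{3-p'}+\frac8{1+p'}\Big)\le0.3\,(p-p')^2.$$

(c) Run the method of Prop. 3 on the $0$-oracle. Its output is good for a uniformly random $p\in\mathcal P$ with probability at most $1/4$. By (b) and the chain rule, the divergence of this transcript from the transcript under $p$ is at most $Nv/3$ on average over $p$. The inequalities of Pinsker and Jensen give $0.65\le1/4+\sqrt{Nv/6}$. Hence $Nv\ge0.96$. ∎

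### C.1 Part (i)

**Step 1: the family.** Set
$$k=\min\Big\{d,\Big\lfloor\Big(\frac{(1-\alpha)R}{400\varepsilon}\Big)^2\Big\rfloor\Big\},\qquad b=\lfloor d/k\rfloor,\qquad \lambda=\frac{200\varepsilon}{R\sqrt k}.$$
Take $k$ disjoint blocks of $b$ coins. Independently for each $j$, draw $\omega_j$ uniformly from the $2b$ signed coordinate vectors of block $j$. Put
$$p_\omega(u)=\lambda\sum_{j=1}^k\langle\omega_j,u\rangle.$$
Then $\|p_\omega\|_\alpha=\lambda k/(1-\alpha)\le1/2$. By Lemma 1(a), $|p_\omega|\le200\varepsilon$ on $\Phi$, and its maximum there is at least $141\varepsilon$.

**Step 2: what success requires.** Let $\mathcal D$ be the transcript, and let $\hat u$ be the bias vector at the output. By Prop. 3,
$$\mathbb Ep_\omega(\hat u)\ge0.65\cdot125\varepsilon-0.35\cdot200\varepsilon\ge10\varepsilon.$$
Condition on $\mathcal D$, and apply Cauchy–Schwarz with $\|\hat u\|\le R$. This gives
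$$\frac1k\sum_j\mathbb E\big\|\mathbb E[\omega_j\mid\mathcal D]\big\|^2\ge\frac1{400}.\tag{9}$$

**Step 3: what the samples reveal.** Changing $\omega_j$ changes $p_\omega$ by at most $2\lambda$ at every query. By independence of the blocks, Lemma 1(b) and the chain rule, the mutual information satisfies
$$I(\omega_j;\mathcal D)\le I(\omega_j;\mathcal D\mid\omega_{-j})\le4N\lambda^2/3.\tag{10}$$

Let $M=2b$. Write $\varpi$ for the posterior of $\omega_j$ and $\varpi_0$ for its uniform prior. For $\psi(t)=t\log t-t+1$, the ratio
$$\frac{\psi(t)}{(t-1)^2}=\int_0^1\frac{1-y}{1+y(t-1)}\,dy$$
is decreasing in $t$. All entries of $M\varpi$ lie in $[0,M]$, so
$$\mathrm{KL}(\varpi\|\varpi_0)=\frac1M\sum_i\psi(M\varpi_i)\ge\frac{\psi(M)}M\|\varpi-\varpi_0\|^2\ge\frac{\log M}4\|\varpi-\varpi_0\|^2.$$
The last step uses $M\ge2$. Also, $\|\mathbb E[\omega_j\mid\mathcal D]\|^2\le2\|\varpi-\varpi_0\|^2$. Taking expectations and using (9) and (10), we obtain
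$$N\ge c\lambda^{-2}\log(2b)\asymp k\varepsilon^{-2}\log(2b).$$
Finally, $k\asymp\min\{m,\varepsilon^{-2}\}$ and $2b\ge\max\{2,d/k\}\ge\max\{2,m\varepsilon^2\}$. Thus $N\ge c\Psi$. ∎

### C.2 Part (ii)

Run Alg. 1 with $\theta=\zeta=1$, $J=m$ and $K=\lceil4\ell/a\rceil$. Its queries lie in $(0,2)^m$, so they are within distance $\sqrt m$ of $\mathbf 1$.

By Prop. 4, the second moment is at most $\mathcal V=\exp(O((\ell\log\ell)^{2/3}))$. Since $F^{\le m}=F$, the bias is at most $\sqrt{\mathcal V}\varepsilon^2\le c_0\varepsilon$. Prop. 5 gives the claim. ∎

### C.3 Part (iii)

Let $k=\lfloor c_1\ell^{2/3}\rfloor$ for a small constant $c_1\le1/6$, so that $k\le d$. Let $n$ be the least odd integer with $n\ge3\sqrt k/R$. For $\omega\in\{\pm1\}^k$, put
$$p_\omega(u)=32\varepsilon\prod_{i=1}^k\frac{1+\omega_i\mathsf T_n(u_i)}2.$$
The absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$, and $\|\cdot\|_\alpha$ is submultiplicative. Since $nk\le Cc_1^{3/2}\ell$, a small enough $c_1$ gives
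$$\|p_\omega\|_\alpha\le32\varepsilon\,\big(3/(1-\alpha)\big)^{nk}\le1/2.$$

On $[-1,1]^k$ these polynomials are nonnegative and sum to $32\varepsilon$. The polynomial $\mathsf T_n$ takes both values $\pm1$ at the two points $\pm\sin(\pi/2n)$, and $\sqrt k\sin(\pi/2n)\le R/\sqrt2$. Hence each $p_\omega$ attains $32\varepsilon$ on $\Phi$.

A point is therefore good for at most two indices, and $2\le2^k/4$ for small $\varepsilon$. Lemma 1(c) applies with $v=(32\varepsilon)^22^{-k}$ and gives $N\ge c\,2^k\varepsilon^{-2}$. ∎

## D Proof of Theorem 2

### D.1 Lower bound

Let $k$ be the largest integer for which
$$H:=\frac12\Big(\frac{(1-\alpha)R}{\sqrt{2k}}\Big)^k\ge32\varepsilon.$$
Then $k=(2+o(1))\ell/\log\ell$. Since $m\ge D\ge\exp((\log\ell)^3)$, we may assume that $k\ge4$ and $b:=\lfloor d/k\rfloor\ge4$.

Take $k$ disjoint blocks of $b$ coins. For each choice $\omega$ of one coin per block, put
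$$p_\omega(u)=\tfrac12(1-\alpha)^k\prod_{j=1}^ku_{\omega_j}.$$
Then $\|p_\omega\|_\alpha=1/2$. Setting the chosen biases to $R/\sqrt{2k}$ shows that the maximum on $\Phi$ is at least $H$.

Write $u^{(j)}$ for the restriction of $u$ to block $j$. By the inequality of arithmetic and geometric means,
$$\frac1{b^k}\sum_\omega p_\omega(u)^2=\frac{(1-\alpha)^{2k}}{4b^k}\prod_j\|u^{(j)}\|^2\le\frac{(1-\alpha)^{2k}}4\Big(\frac{\|u\|^2}{kb}\Big)^k.\tag{11}$$

A point that is good for $p_\omega$ has $p_\omega\ge H/2$ and $\|u\|\le R$. By (11) and Markov's inequality, it is good for a fraction at most $4(2/b)^k\le1/4$ of the indices.

An admissible query has $\|u\|\le1+h$, and $kb\ge d/2\ge m/12$. So (11) is at most $(12/D)^k$ at every such query. Lemma 1(c) gives
$$T^*(m,\varepsilon,h)\ge\tfrac12(D/12)^k=D^{(2-o(1))\ell/\log\ell}.\qquad∎$$

### D.2 Upper bound

To respect the radius, we shrink the queries and continue analytically in the scale $\zeta$. The next lemma is a standard form of stable extrapolation; compare [5].

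**Lemma 2.** *For $\sigma\in(0,1)$ and an integer $n\ge1$, there are nodes $\zeta_0,\dots,\zeta_n\in[0,\sigma]$ and real weights $\lambda_0,\dots,\lambda_n$ with $\|\lambda\|_1\le(C/\sigma)^n$ such that every bounded holomorphic map $g$ on $\mathcal U$ satisfies*
$$\Big\|g(1)-\sum_j\lambda_jg(\zeta_j)\Big\|\le Ce^{-cn}\sup_{\mathcal U}\|g\|.$$

*Proof.* Let $\varphi$ map the unit disc conformally onto $\mathcal U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. The Schwarz lemma gives $|\varphi(y)|\le2|y|$. Thus $y_*:=\varphi^{-1}(1)$ lies in $[1/2,1)$.

Put $\sigma'=\sigma(1-y_*)/4$, $y_j=j\sigma'/n$ and $\zeta_j=\varphi(y_j)\in[0,\sigma]$. Let $\lambda_j$ be the Lagrange weights for the nodes $y_j$ and the target $y_*$. Then
$$\|\lambda\|_1\le\sum_j\frac{(n/\sigma')^n}{j!\,(n-j)!}\le(2e/\sigma')^n.$$
By Hermite's formula, the interpolation error is
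$$\frac1{2\pi\mathrm i}\oint_{|y|=(1+y_*)/2}\frac{g(\varphi(y))}{y-y_*}\prod_{j=0}^n\frac{y_*-y_j}{y-y_j}\,dy.$$
Each factor of the product has modulus at most $y_*/(y_*+(1-y_*)/4)<1$. ∎

**Step 1: parameters.** By (2), there is $J=(2+o(1))\ell/\log\ell$ with $\|F-F^{\le J}\|\le c_0\varepsilon/3$ on the ball $\|x\|\le R$. Set
$$L=J\log D,\qquad \theta=1/D,\qquad K=\lceil4L/a\rceil,\qquad \sigma=R/(2\sqrt K).$$
The assumption on $D$ gives $L\ge\ell(\log\ell)^2$. Hence $\ell\log L=o(L)$.

**Step 2: continuation.** By (1) with $K=0$, the map $\zeta\mapsto F^{\le J}(\zeta x)$ is bounded on $\mathcal U$ by a constant. Lemma 2 with $n=\lceil C\ell\rceil$ gives
$$\Big\|F^{\le J}(x)-\sum_j\lambda_jF^{\le J}(\zeta_jx)\Big\|\le c_0\varepsilon/3,\qquad \|\lambda\|_1\le e^{O(\ell\log L)}=e^{o(L)}.$$

**Step 3: the estimator.** Draw $j$ with probability $|\lambda_j|/\|\lambda\|_1$. Run Alg. 1 with $\zeta=\zeta_j$, and multiply its output by $\|\lambda\|_1\operatorname{sign}\lambda_j$. The query is admissible, because its distance from $\mathbf 1$ is at most
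$$\sigma\sqrt{2((1+h)^2+K)}\le2\sigma\sqrt K\,(1+h)=R(1+h)\le R+h.$$

In Prop. 4 we now have $\mathcal V=e^{(1+o(1))L}$. The new estimator has second moment at most $\|\lambda\|_1^2\mathcal V=e^{(1+o(1))L}$. Its bias as an estimate of $F(x)$ is at most
$$\tfrac23c_0\varepsilon+\|\lambda\|_1\sqrt{\mathcal V}\,e^{-2L}\le c_0\varepsilon.$$

**Step 4: the cost.** Since $\Psi\le\varepsilon^{-4}\log(2+m)$ and $\ell=o(L)$, Prop. 5 gives
$$T^*(m,\varepsilon,h)\le e^{(1+o(1))L}\log m=D^{(2+o(1))\ell/\log\ell}\log m.\qquad∎$$
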